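# A SHORT PROOF OF CUZICK'S EFFICIENCY THEOREM FOR SEMIPARAMETRIC ADDITIVE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuzick constructed an efficient estimator of $\beta$ in the model $y=x\beta+g(t)+\varepsilon$, where the error is independent of the covariates and has an unknown density with finite variance and finite Fisher information. He assumed bounded covariates, a density for $T$ bounded away from zero, two continuous derivatives for $g$ and $E(X\mid T=t)$, and rate conditions on the tuning constants. We give a short proof for the same estimator under the same conditions. The smoother is controlled by the inequality between a mean and a median, the score estimate by a projection argument, and the one-step correction by three elementary remainder bounds.

*Key words and phrases.* Partially linear model, adaptive estimation, local linear smoother, score function, one-step estimator.

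Cuzick (1992a) showed that not knowing the error density costs nothing asymptotically when estimating the slope in a partially linear model. His proof draws on a companion paper [Cuzick (1992b)] for the smoothing weights, the preliminary estimator and the final limit theorem, and on Bickel (1982) for the uniform integrability of smoothed scores. Later efficient constructions [Schick (1993), Bhattacharya and Zhao (1997), Forrester, Hooper, Peng and Schick (2003) and, for symmetric errors, Yu, Mammen and Park (2011)] use other estimators and other assumptions. This note proves the original theorem without using any result from these papers. Asymptotic linearity is derived from first principles. Regularity and optimality then follow from Le Cam's third lemma and Hájek's convolution theorem.

## 1. Statement of the result

Let

$$y_i=x_i\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

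where the $(x_i,t_i,\varepsilon_i)$ are independent copies of $(X,T,\varepsilon)$. The pair $(X,T)$ has law $Q$ on $[0,1]^2$, and $\varepsilon$ is independent of it, with mean zero and finite variance. The error density $f$ has finite Fisher information: it is absolutely continuous, and its score $\varphi=-f'/f$ satisfies $J=E\varphi^2(\varepsilon)<\infty$. Put

$$w(t)=E(X\mid T=t),\qquad R=X-w(T),\qquad V=ER^2=E\operatorname{Var}(X\mid T),$$

and suppose that $V>0$.

For points $t_1<\dots<t_m$, the local linear smoothing matrix $A=(a_{ij})$ of bandwidth $M$ is defined as follows. For $1<i<m$, let $k_i=\min(M,i-1,m-i)$ and $W_i=\{j:1\le|j-i|\le k_i\}$. With $\bar t_i$ the average of the $t_j$ over $W_i$, set

$$a_{ij}=\frac1{2k_i}+\frac{(t_i-\bar t_i)(t_j-\bar t_i)}{\sum_{l\in W_i}(t_l-\bar t_i)^2},\qquad j\in W_i.$$

In the two end rows $a_{12}=a_{m,m-1}=1$. All other entries vanish.

The first $N$ observations form one subsample and the remaining $n-N$ form another. Each is sorted by $t$ and has its own matrix $A$, with bandwidths $M_1$ and $M_2$ respectively. Within either subsample write

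$$\mathbf u=(I-A)\mathbf x,\qquad \hat{\boldsymbol\varepsilon}=(I-A)(\mathbf y-\hat\beta\mathbf x),$$

where $\hat\beta=\mathbf u'(I-A)\mathbf y/\|\mathbf u\|^2$ is always computed from the first subsample.

The first subsample also supplies the score estimate. With $\nu_\gamma$ the $N(0,\gamma^2)$ density, let

$$\hat f(z)=\frac1N\sum_{i=1}^N\nu_\gamma(z-\hat\varepsilon_i),\qquad l_N=-\frac{\hat f'}{\hat f}\,1\{\hat f\ge\delta,\ |\hat f'/\hat f|\le L\},\qquad \varphi_N=l_N*\nu_\gamma .$$

Cuzick's estimator is

$$\hat{\hat\beta}=\hat\beta+\frac{\sum_{i>N}u_i\varphi_N(\hat\varepsilon_i)}{\sum_{i>N}u_i^2\varphi_N'(\hat\varepsilon_i)}.\tag{2}$$

Ratios with zero denominator are taken to be zero.

Regularity has its usual meaning. Consider paths $(\beta_s,g_s,f_s,Q_s)$ through the true parameter along which $\beta_s=\beta+as+o(s)$, $g_s=g+sh+o(s)$ in $L_2(Q)$, and $f_s$ and $Q_s$ are differentiable in quadratic mean at $s=0$. An estimator $\tilde\beta$ is *regular* if, under $s=cn^{-1/2}$, the variable $n^{1/2}(\tilde\beta-\beta_s)$ has a limit law that depends neither on the path nor on $c$.

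**THEOREM** [Cuzick (1992a)]. *In the setting above, suppose that*

(i) *$T$ has a density bounded away from zero on $[0,1]$;*

(ii) *$g$ and $w$ belong to $C^2[0,1]$.*

*Let $N\to\infty$, $N=o(n)$, $\gamma\to0$, $\delta\to0$, $L\to\infty$, $M_1=o(N^{3/4})$, $M_2=o(n^{3/4})$ and*

$$M_1^{1/4}\gamma^2\delta\to\infty,\qquad (N^{-1}+M_2^{-1})\,n^{1/2}L\gamma^{-2}\to0.\tag{3}$$

*Then*

$$n^{1/2}(\hat{\hat\beta}-\beta)=n^{-1/2}\sum_{i=1}^n\frac{\{x_i-w(t_i)\}\varphi(\varepsilon_i)}{VJ}+o_p(1).\tag{4}$$

*The estimator is regular with limit law $N(0,(VJ)^{-1})$, and no regular estimator has a limit law of smaller variance.*

**REMARKS.** (i) Absolute continuity of $f$ and positivity of $V$ are implicit in Cuzick (1992a). There $l_N$ is printed with the opposite sign, which does not change (2). The variance is printed with an extra factor $\sigma^2$. That factor belongs only if $\varphi$ is read as the score of the standardized error, and the expansion in his Section 2 agrees with (4).

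(ii) The original proof uses the entrywise bound $\sup|a_{ij}|=O(M^{-1})$, which needs modification near the boundary, since $a_{12}=1$. We use only $\sum_j a_{ij}^2\le1/k_i$. This holds for every design, because $t_i$ is a median of its window and a median lies within one standard deviation of the mean [Hotelling and Solomons (1932)].

(iii) We take a Taylor expansion only in $\beta$. The smoothing error is handled by the three-term identity (11), which makes Cuzick's triple-sum moment calculation and trace estimate unnecessary. Such decompositions are familiar for products of regression residuals [Robinson (1988), Chernozhukov et al. (2018)]. Our conditioning is close to that of Shah and Peters (2020).

(iv) Truncated Gaussian kernel estimates of the score go back to Stone (1975) and Bickel (1982). Lemma 2 keeps Cuzick's use of Jensen's inequality and of supremum norms. The conditional expectation formula for a smoothed score [Stam (1959), Blachman (1965)] replaces the appeal to uniform integrability. One Fourier bound replaces his analysis of the residual distribution function and his interpolation lemma.

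## 2. Proof of the theorem

In either subsample, of size $m$ and bandwidth $M$, let $\mathbf g$ and $\mathbf w$ have entries $g(t_i)$ and $w(t_i)$, and put

$$\mathbf r=\mathbf x-\mathbf w,\qquad \mathbf e=(I-A)(\mathbf g+\boldsymbol\varepsilon).$$

Thus $\mathbf e$ is the residual vector at the true $\beta$, and it does not involve $\mathbf x$. Since the sorting uses only $\mathbf t$, the $\varepsilon_i$ remain iid given $(\mathbf x,\mathbf t)$. Given $(\mathbf t,\boldsymbol\varepsilon)$, the $r_i$ are independent, centered and bounded by 1. Conditional moment bounds will be turned into bounds in probability by Markov's inequality without further comment.

By (3), both bandwidths tend to infinity. Lemma 1 below shows that, in each subsample,

$$\max_i|u_i|\le3,\qquad \|\mathbf u-\mathbf r\|^2+\|\mathbf e-\boldsymbol\varepsilon\|^2=O_p(m/M),\tag{5}$$

$$\mathbf u'\mathbf e=O_p(m^{1/2}),\qquad \mathbf 1'(\mathbf u-\mathbf r)=O_p(m^{1/2}).\tag{6}$$

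By (5) and the law of large numbers for $\|\mathbf r\|^2$, we have $\|\mathbf u\|^2/m\to V$ in probability. Write $b=\hat\beta-\beta$. Then $b=\mathbf u'\mathbf e/\|\mathbf u\|^2$ in the first subsample, and $\hat{\boldsymbol\varepsilon}=\mathbf e-b\mathbf u$ in both. Hence

$$b=O_p(N^{-1/2}),\qquad m^{-1}\sum|\hat\varepsilon_i-\varepsilon_i|=O_p(M^{-1/2}+N^{-1/2}).\tag{7}$$

From this, Lemma 2 deduces that

$$\rho^2\equiv\int(\varphi_N-\varphi)^2f=o_p(1).\tag{8}$$

Since $f$ and $f'$ are integrable, integration by parts gives

$$Eh'(\varepsilon)=E\{h(\varepsilon)\varphi(\varepsilon)\}\tag{9}$$

for bounded $h$ with a bounded continuous derivative. In particular $E\varphi(\varepsilon)=0$.

Put $K=2L\gamma^{-2}$ and $\tau=N^{-1}+M_2^{-1}$. Differentiating the kernel in $l_N*\nu_\gamma$ shows that $|\varphi_N'|\le K$ and $|\varphi_N''|\le K$ once $\gamma\le1$. By (3) and $\tau\ge1/n$,

$$K\tau=o(n^{-1/2}),\qquad K^2/n\le K^2\tau\le nK^2\tau^2\to0.\tag{10}$$

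Until (4) is proved, vectors and sums refer to the second subsample, and functions act on vectors coordinatewise. We always condition on the first subsample, so that $\varphi_N$ is a fixed function.

*The denominator.* Call it $D$. By (5), (7) and (10), it differs from $\sum u_i^2\varphi_N'(\varepsilon_i)$ by $O_p(nK\tau^{1/2})=o_p(n)$. Given $(\mathbf x,\mathbf t)$, the latter sum has variance at most $81nK^2=o(n^2)$, and by (9) its mean is $\|\mathbf u\|^2\int\varphi_N\varphi f$. So (8) gives $D/n\to VJ$ in probability.

*The numerator.* Since $e_i=\hat\varepsilon_i+bu_i$, Taylor's formula gives

$$D(\hat{\hat\beta}-\beta)=\sum u_i\{\varphi_N(\hat\varepsilon_i)+bu_i\varphi_N'(\hat\varepsilon_i)\}=\mathbf u'\varphi_N(\mathbf e)+O(nKb^2).$$

The remainder is $O_p(nK\tau)=o_p(n^{1/2})$. Next,

$$\begin{aligned}\mathbf u'\varphi_N(\mathbf e)-\mathbf r'\varphi(\boldsymbol\varepsilon)={}&\mathbf r'\{\varphi_N(\mathbf e)-\varphi(\boldsymbol\varepsilon)\}\\&+(\mathbf u-\mathbf r)'\{\varphi_N(\mathbf e)-\varphi_N(\boldsymbol\varepsilon)\}\\&+(\mathbf u-\mathbf r)'\varphi_N(\boldsymbol\varepsilon).\end{aligned}\tag{11}$$

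Given $(\mathbf t,\boldsymbol\varepsilon)$, the first term is centered, with variance at most

$$2K^2\|\mathbf e-\boldsymbol\varepsilon\|^2+2\|\varphi_N(\boldsymbol\varepsilon)-\varphi(\boldsymbol\varepsilon)\|^2.$$

This is $o_p(n)$ by (5), (8) and (10), because the last squared norm has mean $(n-N)\rho^2$ given the first subsample.

By the Cauchy–Schwarz inequality, the second term is at most

$$K\|\mathbf u-\mathbf r\|\,\|\mathbf e-\boldsymbol\varepsilon\|=O_p(nK\tau)=o_p(n^{1/2})$$

in absolute value.

Given $(\mathbf x,\mathbf t)$, the third term has variance at most $\|\mathbf u-\mathbf r\|^2\int\varphi_N^2f=o_p(n)$. Its mean is $\mathbf 1'(\mathbf u-\mathbf r)\int\varphi_Nf$. This is $o_p(n^{1/2})$ by (6) and (8), since $|\int\varphi_Nf|=|\int(\varphi_N-\varphi)f|\le\rho$.

Thus $D(\hat{\hat\beta}-\beta)=\mathbf r'\varphi(\boldsymbol\varepsilon)+o_p(n^{1/2})$. Adding the terms $r_i\varphi(\varepsilon_i)$ of the first subsample changes the right side by $O_p(N^{1/2})=o_p(n^{1/2})$. This proves (4). The sum in (4) is unaffected by sorting, so the central limit theorem for iid variables gives the limit law.

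*Regularity and the lower bound.* This step is standard. We use two classical results for a path that is differentiable in quadratic mean with score $S$ [van der Vaart (1998), Example 6.7 and Theorems 7.2 and 8.8]. By Le Cam's third lemma, a statistic $n^{-1/2}\sum\kappa_i+o_p(1)$, with $\kappa$ a centered square integrable function of one observation, has limit law $N(cE\kappa S,E\kappa^2)$ under $s=cn^{-1/2}$. By Hájek's theorem, if $ES^2>0$, the limit law of any regular estimator of $s$ has $N(0,1/ES^2)$ as a convolution factor.

The function $f^{1/2}$ is absolutely continuous with derivative $-\varphi f^{1/2}/2\in L_2$, as one sees by letting $\lambda\downarrow0$ in $(f+\lambda)^{1/2}$. Its translates are therefore differentiable in $L_2$. By the chain and product rules, each path of Section 1 is differentiable in quadratic mean, with score

$$S=\{aX+h(T)\}\varphi(\varepsilon)+S_1(\varepsilon)+S_2(X,T),$$

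where $S_1$ and $S_2$ are the scores of $f_s$ and $Q_s$. Take $\kappa=R\varphi(\varepsilon)/(VJ)$. Since $E(R\mid T)=0$, $E(RX)=V$ and $E\varphi(\varepsilon)=0$, we have $E\kappa S=a$. So (4) and the third lemma give regularity. The path $(\beta+s,g-sw,f,Q)$ stays in the model by (ii), and its score $R\varphi(\varepsilon)$ has variance $VJ$. Hájek's theorem for this path gives the lower bound.

It remains to prove the two lemmas.

**LEMMA 1.** *Under* (i) *and* (ii)*, the bounds* (5) *and* (6) *hold for a subsample of size $m$ whenever $M\to\infty$ and $M=o(m^{3/4})$.*

**PROOF.** Fix $1<i<m$, and let "ave" denote the average over $j\in W_i$. The window has $k_i$ points on each side of $t_i$, so $t_i$ minimizes $z\mapsto\operatorname{ave}|t_j-z|$. As in Mallows (1991),

$$|t_i-\bar t_i|\le\operatorname{ave}|t_j-t_i|\le\operatorname{ave}|t_j-\bar t_i|\le\{\operatorname{ave}(t_j-\bar t_i)^2\}^{1/2}.$$

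Consequently

$$\sum_ja_{ij}^2=\frac1{2k_i}\left\{1+\frac{(t_i-\bar t_i)^2}{\operatorname{ave}(t_j-\bar t_i)^2}\right\}\le\frac1{k_i}.$$

Hence $\sum_j|a_{ij}|\le\sqrt2$ in every row, and so $|u_i|\le3$. Summing over the rows gives

$$\sum_{i,j}a_{ij}^2\le m/M+O(\log M)=O(m/M).\tag{12}$$

A column of $A$ has at most $2M$ nonzero entries. So, for every vector $\mathbf z$ with $\max|z_i|\le3$,

$$\|A'\mathbf z\|^2\le2M\sum_{i,j}a_{ij}^2z_i^2=O(m).\tag{13}$$

Let $h$ be $g$ or $w$. For $1<i<m$ we have $\sum_ja_{ij}=1$ and $\sum_ja_{ij}t_j=t_i$. Taylor's formula therefore bounds the $i$th entry of $(I-A)\mathbf h$ by a constant times $(t_{i+k_i}-t_{i-k_i})^2$. The end entries are $O(t_2-t_1)$ and $O(t_m-t_{m-1})$. By (i), $t_{i+j}-t_i$ is at most a constant times the corresponding gap between uniform order statistics. That gap has the $\operatorname{Beta}(j,m+1-j)$ law, whose $p$th moment is at most $(pj/m)^p$ for integers $p\ge1$. Thus

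$$E\|(I-A)\mathbf h\|^2=O(M^4m^{-3}+m^{-2})=o(1).\tag{14}$$

Now

$$\mathbf u-\mathbf r=(I-A)\mathbf w-A\mathbf r,\qquad \mathbf e-\boldsymbol\varepsilon=(I-A)\mathbf g-A\boldsymbol\varepsilon.$$

Given $\mathbf t$, both $\|A\mathbf r\|^2$ and $\|A\boldsymbol\varepsilon\|^2$ have mean $O(m/M)$ by (12). Together with (14), this proves (5). Finally,

$$\mathbf u'\mathbf e=\mathbf u'(I-A)\mathbf g+(\mathbf u-A'\mathbf u)'\boldsymbol\varepsilon,\qquad \mathbf 1'(\mathbf u-\mathbf r)=\mathbf 1'(I-A)\mathbf w-(A'\mathbf 1)'\mathbf r.$$

In each identity the first term is $o_p(m^{1/2})$ by (14). The second is centered with variance $O(m)$ by (13), given $(\mathbf x,\mathbf t)$ and given $\mathbf t$ respectively. This proves (6). □

**LEMMA 2.** *Under the conditions of the theorem,* (8) *holds.*

**PROOF.** Let $\xi=\varepsilon+\gamma Z$, where $Z$ is standard normal and $\varepsilon$, $Z$ and the data are independent. Write $\|\cdot\|_2$ for the $L_2$ norm over $(\varepsilon,Z)$ with the data held fixed. Since $\varphi_N(\varepsilon)$ is the average of $l_N(\xi)$ over $Z$, Jensen's inequality gives $\rho\le\|l_N(\xi)-\varphi(\varepsilon)\|_2$.

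The variable $\xi$ has density $f_\gamma=f*\nu_\gamma$ and score $\varphi_\gamma=-f_\gamma'/f_\gamma$. Taking $h=\nu_\gamma(z-\cdot)$ in (9) shows that $\varphi_\gamma(\xi)=E\{\varphi(\varepsilon)\mid\xi\}$. Conditional expectation is an orthogonal projection, so $\|\varphi_\gamma(\xi)\|_2\le J^{1/2}$, and for each bounded continuous $h$,

$$\|\varphi_\gamma(\xi)-\varphi(\varepsilon)\|_2\le\|h(\xi)-\varphi(\varepsilon)\|_2\to\|h(\varepsilon)-\varphi(\varepsilon)\|_2.$$

Such functions are dense in $L_2(f)$, and therefore

$$\|\varphi_\gamma(\xi)-\varphi(\varepsilon)\|_2\to0.\tag{15}$$

Next put $\eta=\delta^{-1}(\|\hat f-f_\gamma\|_\infty+\|\hat f'-f_\gamma'\|_\infty)$. Let $\chi$ be the characteristic function of $\varepsilon$, and $\chi_N$ the empirical characteristic function of $\varepsilon_1,\dots,\varepsilon_N$. Replacing the errors by the residuals changes $\chi_N(s)$ by at most $|s|\Delta$, where $\Delta=N^{-1}\sum_{i\le N}|\hat\varepsilon_i-\varepsilon_i|=O_p(M_1^{-1/2})$ by (7). Also $E|\chi_N(s)-\chi(s)|\le N^{-1/2}$. Fourier inversion now gives

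$$\delta\eta\le\int(1+|s|)\{|s|\Delta+|\chi_N(s)-\chi(s)|\}e^{-\gamma^2s^2/2}\,ds=O_p(\gamma^{-3}M_1^{-1/2}).$$

Eventually $M_1^{1/2}\gamma^3\delta\ge(M_1^{1/4}\gamma^2\delta)^2$, so $\eta=o_p(1)$ by (3).

Wherever $\hat f\ge\delta$,

$$\left|\frac{\hat f'}{\hat f}+\varphi_\gamma\right|=\frac{|(\hat f'-f_\gamma')+\varphi_\gamma(\hat f-f_\gamma)|}{\hat f}\le\eta(1+|\varphi_\gamma|).$$

If $\eta\le1$, the truncation in $l_N$ can therefore act only on the nonrandom set

$$B=\{f_\gamma<2\delta\}\cup\{1+2|\varphi_\gamma|>L\}.$$

In that case $|l_N-\varphi_\gamma|\le\eta(1+|\varphi_\gamma|)+|\varphi_\gamma|1_B$ everywhere, and

$$\rho\le\eta(1+J^{1/2})+\|\varphi(\varepsilon)1_B(\xi)\|_2+2\|\varphi_\gamma(\xi)-\varphi(\varepsilon)\|_2.\tag{16}$$

Finally,

$$P(\xi\in B)\le P(|\xi|>\delta^{-1/2})+4\delta^{1/2}+(1+2J^{1/2})/L\to0.$$

Since $\varphi^2(\varepsilon)$ is integrable, the middle term of (16) tends to zero. The first is $o_p(1)$, and the last tends to zero by (15). This proves (8) and completes the proof of the theorem. □
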